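\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}

\title{Making Max Alignment Simple:\\ A Direct Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog in-memory computing passes every input vector through a converter whose range, or rail, trades rounding error against clipping.
\citet{wu2026} proved that, for every input law with a density and a finite second moment, the rail $\|x\|_\infty$ is asymptotically as good as the best rail of the form $A\|x\|_p$.
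Their proof follows a sequence of near-optimal rails, rules out each way in which it could degenerate, and passes to a limit by compactness.
We give a self-contained proof of about one page, with the same hypotheses and the same sharp constant.
A nesting of grids reduces the problem to $A\le3$, one pointwise inequality accounts for clipping, and one integration by parts averages the rounding error for all remaining rails at once.
As a by-product, their finite-precision threshold improves from quadratic to linear in its regularity parameter.
\end{abstract}

\section{Introduction}

Analog in-memory computing (AIMC) multiplies matrices by vectors inside resistive memory arrays.
Each vector enters the array through a digital-to-analog converter with finitely many levels, so it must first be scaled to the converter's range.
A range that is too wide wastes levels, and one that is too narrow clips the largest coordinates.
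A standard choice, called \emph{max alignment}, sets the range to the largest absolute coordinate of the vector \citep{gokmen2017,rasch2020}.

\citet{wu2026} justified this choice by comparing it with all rails $A\|x\|_p$, where the multiplier $A$ and the norm order $p$ may be tuned to both the input law and the precision.
They showed that the relative gain from such tuning vanishes at high precision.
The difficulty is the lower bound.
As the precision grows, a competing rail might become so wide that its grid stays coarse, or it might accept some clipping in exchange for a finer grid, and its norm order can change at every step.
The original proof treats these possibilities by passing repeatedly to subsequences.
We therefore ask:

\begin{center}
\textbf{Q)} \emph{Is there a single estimate that bounds all competing rails at once?}
\end{center}

There is, because wide rails and clipping can both be handled for each input vector separately, before any expectation is taken.
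What remains is the average of a bounded periodic function against one fixed integrable weight.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item[\textbf{C1)}] \textbf{A direct proof of asymptotic optimality.}
We prove Theorem~1 of \citet{wu2026} in full, including the leading constant found in their appendix (Theorem~\ref{thm:main}).
The proof needs no auxiliary measure, minimizing sequence, or subsequence.
Beyond calculus, it uses only Fubini's theorem and the density of step functions in $L^1$.

\item[\textbf{C2)}] \textbf{A smaller precision threshold.}
Under an extra bounded-variation assumption with parameter $T\ge1$, \citet{wu2026} give a finite-precision bound governed by $2\sqrt{D-1}+24T^2$, where $D$ is the dimension.
Our argument lowers this to $2\sqrt{D-1}+\frac32T$ (Corollary~\ref{cor:rate}).
\end{itemize}

\subsection{Converter Model}\label{sec:model}

\noindent\textbf{Uniform saturating quantizer.}
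Fix an integer $K\ge1$ and a rail $C>0$.
The quantizer $Q_{K,C}$ sends $z\in\R$ to a nearest one of the levels $-C+2Cj/K$, $j=0,\dots,K$, and acts on vectors coordinate by coordinate.
This is the round-and-clip map of \citet{wu2026}.
The rule for breaking ties does not affect the size of the error.

\medskip\noindent\textbf{Error as distance to a grid.}
The levels, which include $\pm C$, are the points in $[-C,C]$ of the infinite grid
\[
\Lambda_{K,C}=\{Cn/K:\ n\in\Z,\ n\equiv K \bmod 2\}.
\]
Let $\psi(v)=\dist(v,2\Z)^2$, a continuous $2$-periodic function with values in $[0,1]$ and mean $1/3$.
Then
\begin{equation}\label{eq:grid}
|Q_{K,C}(z)-z|^2\ \ge\ \dist(z,\Lambda_{K,C})^2
=\frac{C^2}{K^2}\,\psi\Big(\frac{Kz}{C}+K\Big),
\qquad\text{with equality if }|z|\le C.
\end{equation}

\subsection{Related Work}

High-resolution analysis of rounding error goes back to \citet{bennett1948} and is surveyed by \citet{gray1998}.
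The best fixed range for a scalar source has been studied asymptotically \citep{hui2001} and for Gaussian or Laplace models of neural network data \citep{banner2019,vonberg2026}.
For ranges that adapt to the vector, \citet{ordentlich2026} analyze max scaling under an independent-noise model, and \citet{amboage2026} compute the optimal scale for a given weight vector.

The closest work is \citet{wu2026}, which contains the theorem and the only earlier proof of it that we know.
We keep several of their ingredients: the comparison~\eqref{eq:grid}, periodic averaging over the nonmaximal coordinates through the derivative of $x_i/\|x\|_p$, and the use of the maximal coordinate to detect clipping.
Our inequality~\eqref{eq:pointwise} is a pointwise relative of an $L^2$ triangle inequality in the proof of their finite-precision bound.
Our averaging lemma combines two classical arguments, the step-function proof of Fej\'er's lemma \citep[Ch.~II]{zygmund1959} and van der Corput's first-derivative estimate \citep[Ch.~VIII]{stein1993}, and we prove it in full.
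This paper adds the reduction to $A\le3$ and the removal of clipping before averaging, which together allow these classical arguments to finish the proof.

\section{Max Alignment Against All Rails at Once}

Let $x\in\R^D$ have law $\V$.
The distortion of the rail $A\|x\|_p$, and the best distortion in this norm--rail family, are
\[
R_K(p,A;\V)=\frac1D\,\E\big\|Q_{K,A\|x\|_p}(x)-x\big\|_2^2,
\qquad
r_K(\V)=\inf_{p\in[1,\infty]}\ \inf_{A>0}R_K(p,A;\V).
\]
Max alignment is the choice $(p,A)=(\infty,1)$.

\begin{theorem}[Asymptotic optimality; \citealp{wu2026}]\label{thm:main}
Let $D\ge2$, and let $\V$ have a Lebesgue density on $\R^D$ and satisfy $\E\|x\|_2^2<\infty$.
Then
\begin{equation}\label{eq:main}
\lim_{K\to\infty}K^2r_K(\V)=\lim_{K\to\infty}K^2R_K(\infty,1;\V)=\frac{D-1}{3D}\,\E\|x\|_\infty^2 .
\end{equation}
In particular, $R_K(\infty,1;\V)/r_K(\V)\to1$.
\end{theorem}

Appendices~\ref{app:avg} and~\ref{app:proof} contain the entire proof.
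When $D=1$, max alignment reproduces its input and both distortions are zero.
Then \eqref{eq:main} is trivial and the ratio is undefined, and \citet{wu2026} likewise assert the ratio only for $D\ge2$.

\medskip\noindent\textbf{Why the proof is short.}
First, dividing a rail by three keeps every point of its infinite grid, so it cannot increase the error unless it causes clipping.
Multipliers above $3$ can therefore be discarded.
Second, a rail falls short of $\|x\|_\infty$ by at most the reconstruction error.
Replacing the grid step $2C/K$ by $2\|x\|_\infty/K$ in the prefactor of~\eqref{eq:grid} then costs only a factor $(1+\sqrt D/K)^2$ in the total squared error.
After this replacement, $p$ and $A$ appear only in the argument of $\psi$, which oscillates rapidly for all of them.
Table~\ref{tab:compare} lists what each step replaces.

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. Here $(p_K,A_K)$ is the near-optimal sequence of the original proof.}
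\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.13\textwidth}p{0.50\textwidth}p{0.29\textwidth}@{}}
\toprule
Issue & \citet{wu2026} & This paper\\
\midrule
Setup & Build an energy-weighted law on the faces of the cube and compute its face densities & Not needed\\[3pt]
Wide rails & Exclude $A_K/K\to h_0\in(0,\infty)$, then $A_K/K\to\infty$ for even and for odd $K$, then $A_K\to\infty$ & $\Lambda_{K,3C}\subset\Lambda_{K,C}$\\[3pt]
Clipping & Exclude $A_K\to0$, extract a limit $(p_0,A_0)$, and show that the limiting rail does not clip & Inequality~\eqref{eq:pointwise}\\[3pt]
Varying $p$ & Prove that pushforward densities are $L^1$-continuous in $p$, then average along convergent subsequences & One integration by parts, uniform in $p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion, Limitations, and Future Work}

The asymptotic optimality of max alignment follows from two deterministic facts about uniform grids and a uniform version of Fej\'er's lemma.

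\medskip\noindent\textbf{Limitations.}
As in the original theorem, the dimension and the input law are fixed while $K$ grows.
We do not revisit the sub-Weibull bound of \citet{wu2026}, which is a separate and already short argument, or their experiments.

\medskip\noindent\textbf{Future Work.}
Estimating $T$ for Gaussian and Laplace inputs would turn Corollary~\ref{cor:rate} into an explicit number of converter bits at each width.

\section*{AI Use Statement}
The arguments and text of this paper were produced by an AI system.
The proofs rely on no computation and have not been formally verified.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{Uniform Bounds for the Norm--Rail Family}

Throughout, $D\ge2$ and $\Omega_i$ denotes the open set $\{x\in\R^D:0<|x_i|<\|x\|_\infty\}$.
The function $\psi-\frac13$ has a $2$-periodic primitive $\Psi$, equal to $(v^3-v)/3$ on $[-1,1]$, and $|\Psi|\le\frac16$.

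\subsection{Periodic averaging, uniformly in the norm order}\label{app:avg}

\begin{lemma}[Uniform averaging]\label{lem:avg}
Let $g\in L^1(\Omega_i)$. As $\lambda\to\infty$,
\[
\int_{\Omega_i}g(x)\Big[\psi\Big(\lambda\frac{x_i}{\|x\|_p}+b\Big)-\frac13\Big]dx\longrightarrow0
\qquad\text{uniformly in }p\in[1,\infty]\text{ and }b\in\R.
\]
\end{lemma}

\begin{proof}
The integral is linear in $g$ and has modulus at most $\|g\|_{L^1}$ for all $\lambda,p,b$.
Since step functions are dense in $L^1(\Omega_i)$, we may take $g$ to be the indicator of a compact axis-parallel box $B\subset\Omega_i$.

Freeze the coordinates other than $t=x_i$, and let $a$ be their $\ell_p$-norm.
Then $t$ runs over an interval $[t_0,t_1]$ on which $0<|t|<a$.
Put $\theta(t)=t/\|x\|_p$ and $h=1/\theta'$.
For $p=\infty$ we have $h=a$, and for finite $p$, differentiating $\theta(t)=t(a^p+|t|^p)^{-1/p}$ gives
\[
h(t)=a\,\big(1+|t/a|^p\big)^{1+1/p}.
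\]
In both cases $h$ is smooth and monotone on $[t_0,t_1]$ with $0<h\le4a$, so $\int_{t_0}^{t_1}|h'|\,dt\le4a$.
Integrating by parts,
\[
\bigg|\int_{t_0}^{t_1}\Big[\psi(\lambda\theta+b)-\frac13\Big]dt\bigg|
=\frac1\lambda\,\bigg|\Big[h\,\Psi(\lambda\theta+b)\Big]_{t_0}^{t_1}-\int_{t_0}^{t_1}h'\,\Psi(\lambda\theta+b)\,dt\bigg|
\le\frac{3\cdot4a}{6\lambda}.
\]
Since $a\le\max_{x\in B}\|x\|_1$, integration over the frozen coordinates gives a bound $c_B/\lambda$, where $c_B$ depends only on $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{Multipliers above three are unnecessary.}
Since $3n\equiv n\bmod 2$, we have $\Lambda_{K,3C}\subset\Lambda_{K,C}$.
So whenever $|z|\le C$, \eqref{eq:grid} gives
\[
|Q_{K,C}(z)-z|=\dist(z,\Lambda_{K,C})\le\dist(z,\Lambda_{K,3C})\le|Q_{K,3C}(z)-z|.
\]
If $A\ge1$, this applies to every coordinate of $x$ with $C=A\|x\|_p$, and hence $R_K(p,A;\V)\le R_K(p,3A;\V)$.
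Dividing by three repeatedly, we may restrict the infimum defining $r_K(\V)$ to $A\le3$.

\medskip\noindent\textbf{A pointwise bound that includes clipping.}
Let $f$ be the density of $\V$.
Almost surely the numbers $|x_i|$ are nonzero and distinct, so $x\in\Omega_i$ for exactly the $D-1$ nonmaximal indices $i$.
Put
\[
M=\|x\|_\infty,\qquad C=A\|x\|_p,\qquad e=\|Q_{K,C}(x)-x\|_2,\qquad
S=\sum_{i:\,x\in\Omega_i}\psi\Big(\frac{Kx_i}{C}+K\Big).
\]
Summing \eqref{eq:grid} over the nonmaximal coordinates gives $C\sqrt S\le Ke$.
Since $Q_{K,C}(x)\in[-C,C]^D$, we also have $M\le C+e$.
As $S\le D$, it follows that
\begin{equation}\label{eq:pointwise}
M\sqrt S\ \le\ C\sqrt S+e\sqrt S\ \le\ (K+\sqrt D)\,e .
\end{equation}
Under max alignment nothing is clipped and the maximal coordinate is itself a level, so \eqref{eq:grid} gives
\begin{equation}\label{eq:exact}
M\sqrt S=Ke\qquad\text{when }(p,A)=(\infty,1).
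\end{equation}

\medskip\noindent\textbf{Averaging.}
The function $g=M^2f$ is integrable and does not depend on $K$, $p$ or $A$.
Apply Lemma~\ref{lem:avg} to it with $\lambda=K/A\ge K/3$ and $b=K$, and sum over $i$.
As $K\to\infty$, uniformly in $p\in[1,\infty]$ and $A\in(0,3]$,
\[
\E[M^2S]\longrightarrow\frac13\sum_{i=1}^D\int_{\Omega_i}M^2f\,dx=\frac{D-1}{3}\,\E[M^2]=:L .
\]
Now square \eqref{eq:pointwise} and \eqref{eq:exact} and take expectations, recalling that $\E[e^2]=D\,R_K(p,A;\V)$.
By uniformity, we may take the infimum over $p$ and $A\le3$ to obtain
\[
\frac{L-o(1)}{(K+\sqrt D)^2}\ \le\ D\,r_K(\V)\ \le\ D\,R_K(\infty,1;\V)\ =\ \frac{L+o(1)}{K^2}.
\]
This proves \eqref{eq:main}, and the ratio tends to one because $0<L<\infty$.
\end{proof}

\begin{remark}[The factor three]
For odd $K$, halving a rail does not preserve its grid points.
Three is the smallest integer factor above one that works for both parities, which is why the proof never distinguishes them.
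\end{remark}

\subsection{A linear threshold under bounded variation}

This subsection is not needed for Theorem~\ref{thm:main}.
Its hypothesis is Assumption~1 of \citet{wu2026}, rewritten in terms of $x$.

\begin{assumption}[Bounded variation]\label{ass:bv}
The law $\V$ is as in Theorem~\ref{thm:main}, and there is $T\ge1$ such that, for every $p\in[1,\infty]$, the probability measure
\[
F\longmapsto\frac{\E\big[\|x\|_p^2\sum_{i:\,x\in\Omega_i}\mathbf 1_F(x_i/\|x\|_p)\big]}{(D-1)\,\E\|x\|_p^2},
\qquad F\subset\R\text{ Borel},
\]
has a density $f_p$ whose total variation on $\R$ is at most $T$.
\end{assumption}

\begin{corollary}[Linear precision threshold]\label{cor:rate}
Let Assumption~\ref{ass:bv} hold and set $H=2\sqrt{D-1}+\frac32T$. For all integers $K\ge H$,
\[
r_K(\V)\ \ge\ \frac{D-1}{3DK^2}\,\E\|x\|_\infty^2\,\Big(1-\frac HK\Big).
\]
\end{corollary}

\begin{proof}
Keep the notation of Appendix~\ref{app:proof}, where we showed that it suffices to treat $A\le3$.
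Following \citet{wu2026}, integrate by parts against the compactly supported function $f_p$:
\[
\int_\R\psi\Big(\frac{Ky}{A}+K\Big)f_p(y)\,dy
=\frac13-\frac AK\int_\R\Psi\Big(\frac{Ky}{A}+K\Big)\,df_p(y)
\ \ge\ \frac13-\frac{T}{2K}.
\]
Put $s=\frac{D-1}{3}\big(1-\frac{3T}{2K}\big)$, so that $0\le s\le D-1$.
By the definition of $f_p$,
\[
s\,\E[C^2]\le\E[C^2S]\le K^2\,\E[e^2].
\]
Together with $M\le C+e$, this gives the analogue of \eqref{eq:pointwise} in $L^2(\V)$:
\[
\sqrt s\,\|M\|_{L^2}\le\sqrt s\,\|C\|_{L^2}+\sqrt s\,\|e\|_{L^2}\le\big(K+\sqrt{D-1}\big)\|e\|_{L^2}.
\]
Squaring and using $(1+u)^{-2}\ge1-2u$ for $u\ge0$, we obtain
\[
\E[e^2]\ \ge\ \frac{(D-1)\,\E[M^2]}{3K^2}\Big(1-\frac{3T}{2K}\Big)\Big(1-\frac{2\sqrt{D-1}}{K}\Big)
\ \ge\ \frac{(D-1)\,\E[M^2]}{3K^2}\Big(1-\frac HK\Big).
\]
Divide by $D$ and take the infimum over $p$ and $A\le3$.
\end{proof}

\end{document}
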